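# The Price of Measuring the Smoothness Function from One Noisy Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothness function of a regularization scheme can be measured as a histogram instead of being postulated. This work determines how much is lost when it must be measured from the noisy signal itself. The signal has $n$ samples on a $d$-dimensional grid and is observed in white Gaussian noise. One derivative of order $k$ (the $k$-th difference if $d=1$, otherwise a power of the Laplacian with $k\ge d$) takes independent values from an unknown law with exponential tails. The regret is the total squared error in excess of the Bayes reconstruction which knows this law. It is proven that the least worst-case regret, averaged over a fixed interval of noise levels, is $n^{(2k-d)/(2k+d)}$ up to logarithmic factors. For causal reconstruction of one-dimensional signals the same exponent is proven at every fixed noise level. The exponent is attained by averaging over histograms, each convolved with a single Gaussian. No efficient algorithm is claimed.

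## 1 Introduction

Discontinuity preserving regularization, as developed by Geman and Geman [1] and by Blake and Zisserman [2], penalizes a derivative of the solution by a prescribed function. Nielsen [3] convolved this function with a Gaussian to obtain Graduated Non-Convexity algorithms automatically. He closed by observing that the function could then be a measured histogram. Zhu and Mumford [4] learned such functions from clean images, and Kamilov et al. [5] computed the Bayes reconstruction of a signal whose increments have a known law. This leaves a basic question. If only the noisy signal is available, how well can its smoothness function be measured, and how fine must the histogram be?

When the samples themselves are independent, this is the empirical Bayes problem of Robbins [6]. Jiang and Zhang [7] showed that for light tails the total regret is a power of $\log n$. For bounded laws the exact order is $(\log n/\log\log n)^2$, by Polyanskiy and Wu [8] and Chen and Wu [9]. The reason is that the noise hides all fine structure of the histogram.

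This reason fails for derivatives. The height of an edge between two long plateaus is measured far more precisely than the noise level, so arbitrarily fine structure may matter. Consistency is known for empirical Bayes in certain linear models [10, 11] and for universal denoising of finite-alphabet signals [12]. We know of no earlier determination of the regret when the unknown law is that of a derivative.

Here the regret is shown to be a power of $n$, and the power is found. It is $1/3$ both for the first difference of a signal and for the Laplacian of an image. The main tool is an inequality, valid for any linear operator, which bounds the cost of replacing the structure inside the bins of a histogram by one Gaussian (Lemma 1).

Several ingredients are borrowed. Averaging over a finite list of models is as in Yang and Barron [13], and the passage from divergence to squared error is due to Verdú [14]. The reduction of filtering to prediction is in the spirit of [15]. Lemma 1 combines the chain rule in random order, as in the area theorem [16], with the principle that weak centred inputs carry almost as much information as Gaussian ones [17].

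## 2 Reconstruction with an unknown smoothness function

The signal $s$ is defined on the grid $\{1,\dots,N\}^d$, and $n=N^d$. The derivative operator $D$ is one of the following.

* **Signals.** Here $d=1$, $k\ge1$, and $D$ is the $k$-th backward difference, with $s_i=0$ for $i\le0$.
* **Images.** Here $d\ge2$, $k\ge d$ is even, and $D=(-\Delta)^{k/2}$, where $\Delta$ is the nearest-neighbour Laplacian with zero boundary values.

The entries of $t=Ds$ are independent, with a common law $\mu$ from the class

$$\mathcal M=\Big\{\mu:\int e^{|x|}\,d\mu(x)\le2\Big\}.$$

Atoms and arbitrarily rough densities are allowed. The measured signal is $c=s+\sigma z$, where $z$ is standard white Gaussian noise and $\sigma$ is known.

If $\mu$ has density $e^{-f}$, the posterior density is proportional to $e^{-E}$, where

$$E(\tilde s)=\frac1{2\sigma^2}\sum_i(c_i-\tilde s_i)^2+\sum_i f\big((D\tilde s)_i\big).\tag{1}$$

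Thus $f$ is the smoothness function. The reconstruction of least expected squared error is the mean state $m_\mu=\mathbb E_\mu[s\mid c]$. The *regret* of a reconstruction $\hat s(c)$ is

$$R_\sigma(\hat s,\mu)=\mathbb E\|\hat s-s\|^2-\mathbb E\|m_\mu-s\|^2=\mathbb E\|\hat s-m_\mu\|^2 .$$

It is a total over all $n$ samples. Throughout,

$$\gamma=\frac{2k-d}{2k+d},\qquad L=n^{2/(2k+d)},\qquad\text{so that}\qquad nL^{-d}=L^{k-d/2}=n^\gamma .\tag{2}$$

Equation 2 explains the exponent. Discontinuities spaced $L$ apart can be measured with precision $L^{d/2-k}$, and there are $nL^{-d}$ of them. At this spacing each resolvable cell of the histogram is visited about once. Knowing the histogram then helps at every discontinuity, but the signal is too short to reveal it.

The letters $C$ and $\kappa$ denote large and small positive constants. They depend only on $d$, $k$ and the fixed noise levels, and may change from line to line. The size $n$ is assumed sufficiently large.

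## 3 Focusing of the histogram

Fix a least noise level $\sigma_0>0$. Put

$$h=(4k+5)\log n,\qquad w=\kappa_0n^{-\gamma},\qquad K=\lceil2h/w\rceil,\qquad u_0=L^{-2k},$$

where the small constant $\kappa_0$ is chosen in Appendix A. A *focused histogram* is a histogram with $K$ atoms, convolved with one Gaussian:

$$\mu_\theta=\Big(\sum_{b=1}^K\pi_b\,\delta_{x_b}\Big)*\mathcal N(0,\tau^2).\tag{3}$$

In contrast to [3], the Gaussian acts on the histogram and not on its negative logarithm.

Let $\Theta$ be the finite list of focused histograms in which the weights $\pi_b$ are proportional to integers in $[1,nK]$, the positions $x_b$ are multiples of $u_0$ in $[-h-1,h+1]$, and $\tau^2$ is a multiple of $u_0$ in $(0,1]$. Then

$$\log|\Theta|\le CK\log n\le Cn^\gamma\log^2n.\tag{4}$$

Each $\theta\in\Theta$ defines an energy $E_\theta$ by Equation 1, with partition function $Z_\theta=\int e^{-E_\theta}$ and mean state $m_\theta$. The reconstruction is

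$$\hat s_\Theta=\sum_\theta Z_\theta m_\theta\Big/\sum_\theta Z_\theta .$$

This is the posterior mean when $\theta$ is uniform on $\Theta$. The data therefore weigh both the histogram and the scale $\tau$.

**Theorem 1** *Consider either model of Section 2, and fix $0<\sigma_0<\sigma_1$.*

*(i) For every $\mu\in\mathcal M$,*

$$\int_{\sigma_0}^\infty R_\sigma(\hat s_\Theta,\mu)\,\frac{d\sigma}{\sigma^3}\le Cn^\gamma\log^2n .$$

*(ii) There is a probability distribution $\Pi$ on $\mathcal M$ such that, for every $\sigma\in[\sigma_0,\sigma_1]$ and every reconstruction $\hat s$,*

$$\int R_\sigma(\hat s,\mu)\,d\Pi(\mu)\ge\kappa n^\gamma .$$

*Consequently, with $\hat s$ allowed to depend on $\sigma$,*

$$\kappa n^\gamma\le\inf_{\hat s}\sup_{\mu\in\mathcal M}\int_{\sigma_0}^{\sigma_1}R_\sigma(\hat s,\mu)\,d\sigma\le Cn^\gamma\log^2n .$$

Part (i) is proven in Appendix A and part (ii) in Appendix B. By Markov's inequality, for each $\mu$ the regret of $\hat s_\Theta$ is at most $n^\gamma\log^3n$ at all $\sigma\in[\sigma_0,\sigma_1]$ outside a set of length $C/\log n$.

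A statement at one prescribed noise level also follows.

**Corollary** *Fix $\sigma>0$. For each $0<\alpha\le1$ there is a randomized reconstruction whose expected squared error, for every $\mu\in\mathcal M$, is at most the Bayes error at noise level $(1+\alpha)\sigma$ plus $C\alpha^{-1}n^\gamma\log^2n$.*

To see this, take $\sigma_0=\sigma$ and draw $\rho$ uniformly from $[\sigma,(1+\alpha)\sigma]$. Add white noise of variance $\rho^2-\sigma^2$ to the data, and apply $\hat s_\Theta$ at level $\rho$. The Bayes error is non-decreasing in the noise level, and Theorem 1(i) bounds the mean regret.

## 4 Causal reconstruction

A reconstruction of a one-dimensional signal is *causal* if $\hat s_i$ depends only on $c_{\le i}=(c_1,\dots,c_i)$. When $\mu$ is known, the best one is the Bayes filter $F_i=\mathbb E_\mu[s_i\mid c_{\le i}]$. The excess squared error of a causal reconstruction over this filter is

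$$R^{\rm causal}_\sigma(\hat s,\mu)=\sum_{i=1}^n\mathbb E(\hat s_i-F_i)^2 .$$

In this setting no averaging over the noise level is needed.

**Theorem 2** *For the signals of Section 2 ($d=1$, $k\ge1$) and every fixed $\sigma>0$,*

$$\kappa n^\gamma\le\inf_{\hat s\ {\rm causal}}\ \sup_{\mu\in\mathcal M}R^{\rm causal}_\sigma(\hat s,\mu)\le Cn^\gamma\log^4n .$$

The upper bound uses the same focused histograms to predict the next $k+1$ samples, and reads the filter off the prediction.

## 5 Examples

The table gives the regret in the sense of Theorem 1, up to logarithmic factors.

| Independent quantity | $d$ | $k$ | Total regret | Regret per sample |
|---|---|---|---|---|
| First difference (string) | 1 | 1 | $n^{1/3}$ | $n^{-2/3}$ |
| Second difference (rod) | 1 | 2 | $n^{3/5}$ | $n^{-2/5}$ |
| Laplacian of an image | 2 | 2 | $n^{1/3}$ | $n^{-2/3}$ |
| Bi-Laplacian of an image | 2 | 4 | $n^{3/5}$ | $n^{-2/5}$ |

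In each case the number of bins equals the total regret up to logarithms, and no much smaller description will do. Suppose a list of laws of finite variance reproduces the distribution of $c$ at level $\sigma_0$ within Kullback–Leibler divergence $o(n^\gamma)$, for every $\mu\in\mathcal M$. Its uniform mixture has divergence at most $o(n^\gamma)$ plus the logarithm of the length of the list. By Theorem 1(ii) and Equation 7 below, the list has at least $\exp(\kappa n^\gamma)$ members.

## 6 Conclusion

For the models of Section 2, the cost of measuring the smoothness function from the noisy signal has been determined up to logarithmic factors. This holds on average over the noise level, and at each noise level for causal reconstruction of signals. Histograms convolved with one Gaussian attain the exponent, however rough the true law is.

Three questions remain open. The non-causal upper bound has not been proven against the Bayes error at exactly one prescribed noise level. The membrane, whose two partial derivatives are linked by constraints, is not covered. Finally, $\hat s_\Theta$ averages over a very long list, and we do not know whether the exponent can be attained in polynomial time.

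## References

[1] S. Geman and D. Geman, "*Stochastic Relaxation, Gibbs Distributions, and the Bayesian Restoration of Images*", IEEE PAMI 6, 1984.

[2] A. Blake and A. Zisserman, "*Visual Reconstruction*", MIT Press, 1987.

[3] M. Nielsen, "*Graduated Non-Convexity by Smoothness Focusing*", Proc. BMVC, 1993.

[4] S. C. Zhu and D. Mumford, "*Prior Learning and Gibbs Reaction-Diffusion*", IEEE PAMI 19, 1997.

[5] U. Kamilov, P. Pad, A. Amini and M. Unser, "*MMSE Estimation of Sparse Lévy Processes*", IEEE Trans. Signal Processing 61, 2013.

[6] H. Robbins, "*An Empirical Bayes Approach to Statistics*", Proc. Third Berkeley Symposium, 1956.

[7] W. Jiang and C.-H. Zhang, "*General Maximum Likelihood Empirical Bayes Estimation of Normal Means*", Ann. Statist. 37, 2009.

[8] Y. Polyanskiy and Y. Wu, "*Sharp Regret Bounds for Empirical Bayes and Compound Decision Problems*", arXiv:2109.03943.

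[9] J. Chen and Y. Wu, "*Sharp Regret-Hellinger Bounds for Gaussian Empirical Bayes via Polynomial Approximation*", arXiv:2605.02070.

[10] S. Mukherjee, B. Sen and S. Sen, "*A Mean Field Approach to Empirical Bayes Estimation in High-Dimensional Linear Regression*", preprint, 2023.

[11] Z. Fan, L. Guan, Y. Shen and Y. Wu, "*Gradient Flows for Empirical Bayes in High-Dimensional Linear Models*", preprint, 2023.

[12] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. Weinberger, "*Universal Discrete Denoising: Known Channel*", IEEE Trans. Inform. Theory 51, 2005.

[13] Y. Yang and A. Barron, "*Information-Theoretic Determination of Minimax Rates of Convergence*", Ann. Statist. 27, 1999.

[14] S. Verdú, "*Mismatched Estimation and Relative Entropy*", IEEE Trans. Inform. Theory 56, 2010.

[15] T. Weissman, E. Ordentlich, M. Weinberger, A. Somekh-Baruch and N. Merhav, "*Universal Filtering via Prediction*", IEEE Trans. Inform. Theory 53, 2007.

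[16] A. Ashikhmin, G. Kramer and S. ten Brink, "*Extrinsic Information Transfer Functions: Model and Erasure Channel Properties*", IEEE Trans. Inform. Theory 50, 2004.

[17] S. Verdú, "*Spectral Efficiency in the Wideband Regime*", IEEE Trans. Inform. Theory 48, 2002.

[18] H. L. Van Trees, "*Detection, Estimation, and Modulation Theory, Part I*", Wiley, 1968.

## Appendix A

The upper bounds rest on three lemmas. Lemma 1 compares small bounded derivatives with Gaussian ones. Lemma 2 estimates the operators, and Lemma 3 approximates an arbitrary law by focused histograms.

Let $A=D^{-1}$, with columns $a_j$. For $u\ge0$ put

$$\Sigma_u=\sigma^2I+uAA^{\sf T},\qquad B(u)=A^{\sf T}\Sigma_u^{-1}A=(\sigma^2DD^{\sf T}+uI)^{-1},\qquad \ell(u)=\max_jB_{jj}(u).$$

The function $\ell$ is non-increasing. Since $B(u)$ is positive definite, $|B_{jl}(u)|\le\ell(u)$. Moreover

$$\frac{d}{du}\log\det\Sigma_u=\operatorname{tr}B(u).\tag{5}$$

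Mutual information is written $I(\cdot\,;\cdot)$ and Kullback–Leibler divergence $\mathrm{KL}$.

**Lemma 1** *Let $A$ be any $n\times n$ matrix, with $\Sigma_u$, $B(u)=A^{\sf T}\Sigma_u^{-1}A$ and $\ell$ as above. Let $(\beta_j,r_j)$, $j\le n$, be independent, identically distributed pairs, independent of $z$, with $\beta_j$ discrete and*

$$\mathbb E[r_j\mid\beta_j]=0,\qquad|r_j|\le w,\qquad\mathbb Er_j^2=v.$$

*If $w^2\ell(u_0)\le1$, then*

$$I(r;Ar+\sigma z\mid\beta)\ge\frac12\log\frac{\det\Sigma_{u_0+v}}{\det\Sigma_{u_0}}-2nw^2\int_{u_0}^{u_0+v}\ell(u)^2\,du .$$

**Proof** Adding independent noise does not increase the information. It therefore suffices to bound $I(r;Y\mid\beta)$, where $Y=Ar+Z$ and $Z\sim\mathcal N(0,\Sigma_{u_0})$.

Give the sites independent marks $U_j$, uniform on $[0,1]$. Apply the chain rule in the order of decreasing marks, and average over the marks:

$$I(r;Y\mid\beta)=\sum_j\int_0^1I(r_j;Y\mid\beta_j,O_{j,q})\,dq,\qquad O_{j,q}=\big(U_l,\beta_l,r_l1_{\{U_l>q\}}\big)_{l\ne j}.$$

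Fix $j$ and $q$. Put $u=u_0+qv$, $B=B(u)$ and $\eta=w^2\ell(u)\le1$. From $Y$ and $O_{j,q}$ one can compute

$$T=a_j^{\sf T}\Sigma_u^{-1}\Big(Y-\sum_{l\ne j}a_lr_l1_{\{U_l>q\}}\Big)=B_{jj}r_j+\sum_{l\ne j}B_{jl}\,r_l1_{\{U_l\le q\}}+a_j^{\sf T}\Sigma_u^{-1}Z .$$

Since $O_{j,q}$ is independent of $(\beta_j,r_j)$,

$$I(r_j;Y\mid\beta_j,O_{j,q})=I(r_j;Y,O_{j,q}\mid\beta_j)\ge I(r_j;T\mid\beta_j).$$

Condition on a value of $\beta_j$, and let $v'\le w^2$ be the conditional variance of $r_j$. The summands of $T$ are independent and centred, and each $r_l1_{\{U_l\le q\}}$ has variance $qv$. Hence

$$\operatorname{Var}T=v'B_{jj}^2+a_j^{\sf T}\Sigma_u^{-1}\big(\Sigma_u-qv\,a_ja_j^{\sf T}\big)\Sigma_u^{-1}a_j\le(1+\eta)B_{jj}.$$

Let $|x|\le w$. Each of the $n$ bounded summands $y$ of $xT$ satisfies $|y|\le\eta\le1$, so $e^y\le1+y+\frac12(1+\eta)y^2$. The last summand is Gaussian. Therefore

$$\Psi(x):=\log\mathbb Ee^{xT}\le\tfrac12(1+\eta)x^2\operatorname{Var}T\le\tfrac12(1+3\eta)x^2B_{jj}.$$

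The function $e^{xT-\Psi(x)}$ has mean one when $x$ is an independent copy of $r_j$. The Gibbs variational inequality thus gives, still for the fixed value of $\beta_j$,

$$I(r_j;T)\ge\mathbb E[r_jT-\Psi(r_j)]\ge\tfrac12v'B_{jj}(1-3\eta).$$

Averaging over $\beta_j$ replaces $v'$ by $v$. Summing over $j$ and substituting $du=v\,dq$ yields

$$I(r;Y\mid\beta)\ge\frac12\int_{u_0}^{u_0+v}\big(1-3w^2\ell(u)\big)\operatorname{tr}B(u)\,du .$$

The lemma follows from Equation 5 and $\operatorname{tr}B(u)\le n\ell(u)$.
**End of proof**

**Lemma 2** *For the operators of Section 2, $\|A\|\le Cn^k$, and $\ell(u)\le Cu^{d/(2k)-1}$ for $0<u\le1$.*

**Proof** For signals, $A$ is the $k$-th power of the summation matrix, so $\|A\|\le n^k$. We have $a_j(i)=0$ for $i<j$ and $a_j(i)=P(i-j)$ for $i\ge j$, where $P(x)=\binom{x+k-1}{k-1}$. Completing the square gives

$$B_{jj}(u)=\min_y\big\{\sigma^{-2}\|a_j-y\|^2+u^{-1}\|Dy\|^2\big\}.$$

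Put $\lambda=u^{-1/(2k)}\ge1$. Fix a smooth function $\chi$ which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and take $y_i=P(i-j)\chi((i-j)/\lambda)$. Then $\|a_j-y\|^2\le C\lambda^{2k-1}$. The $k$-th derivative of $P(x)\chi(x/\lambda)$ vanishes outside $[0,\lambda]$ and is bounded by $C/\lambda$. Hence $\|Dy\|^2\le C/\lambda$, and $B_{jj}(u)\le C\lambda^{2k-1}$ as required.

For images, the normalized eigenvectors of $-\Delta$ are products of sines, indexed by $\nu\in\{1,\dots,N\}^d$. Their squared entries are at most $(2/(N+1))^d$, and the eigenvalues are at least $|2\nu/(N+1)|^2$. Thus $\|A\|\le CN^k$. Comparing the spectral sum with an integral, and using $2k>d$,

$$B_{jj}(u)\le\int_{[0,\infty)^d}\frac{d\omega}{\sigma^2|\omega|^{2k}+u}\le Cu^{d/(2k)-1}.$$

**End of proof**

Take $\sigma=\sigma_0$. By Lemma 2 and Equation 2, $\ell(u_0)\le Cn^{2\gamma}$. The constant $\kappa_0$ of Section 3 is chosen so that $w^2\ell(u_0)\le1$. Let $P_\mu$ be the law of $c$ under $\mu$, and let $Q$ be the average of the laws $P_{\mu_\theta}$, $\theta\in\Theta$.

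**Lemma 3** *For every $\mu\in\mathcal M$, $\ \mathrm{KL}(P_\mu\|Q)\le Cn^\gamma\log^2n$.*

**Proof** First let $\mu$ be any law on $[-h,h]$. Divide this interval into $K$ bins of width at most $w$, with masses $\bar\pi_b$ and centroids $\bar x_b$. Let $\beta_j$ be the bin of $t_j$, and put $r_j=t_j-\bar x_{\beta_j}$ and $v=\mathbb Er_j^2$. These variables satisfy the assumptions of Lemma 1.

Choose $\theta\in\Theta$ as follows.

* The weight $\pi_b$ is proportional to $\max(1,\lceil nK\bar\pi_b\rceil)$, so that $\bar\pi_b/\pi_b\le1+1/n$.
* The position $x_b$ is within $u_0$ of $\bar x_b$, and arbitrary for an empty bin.
* The variance $\tau^2$ is the least positive multiple of $u_0$ which is at least $v$. Thus $\max(u_0,v)\le\tau^2\le u_0+v\le1$.

Under $\mu_\theta$, let $\beta_j$ denote the mixture component of $t_j$. Given $\beta$, the data then have law $\mathcal N(Ax_\beta,\Sigma_{\tau^2})$, where $x_\beta=(x_{\beta_j})_j$. We bound the divergence between the two joint laws of $(\beta,c)$, which dominates that between the laws of $c$.

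The labels contribute at most $n\log(1+1/n)\le1$. Under $\mu$,

$$c-Ax_\beta=A(\bar x_\beta-x_\beta)+Ar+\sigma z .$$

Since $\mathbb E[r\mid\beta]=0$, $\mathbb Err^{\sf T}=vI$ and $B(\tau^2)\preceq\tau^{-2}I$,

$$\mathbb E\,(c-Ax_\beta)^{\sf T}\Sigma_{\tau^2}^{-1}(c-Ax_\beta)\le\operatorname{tr}(\Sigma_{\tau^2}^{-1}\Sigma_v)+nu_0^2/\tau^2\le n+nu_0 .$$

The differential entropy of $c$ given $\beta$ is $I(r;Ar+\sigma z\mid\beta)+\frac n2\log(2\pi e\sigma^2)$. Hence

$$\mathrm{KL}(P_\mu\|P_{\mu_\theta})\le1+\frac{nu_0}2+\frac12\log\frac{\det\Sigma_{u_0+v}}{\det\Sigma_0}-I(r;Ar+\sigma z\mid\beta).$$

Lemma 1 and Equation 5 now give

$$\mathrm{KL}(P_\mu\|P_{\mu_\theta})\le1+\frac{nu_0}2+\frac n2\int_0^{u_0}\ell(u)\,du+2nw^2\int_{u_0}^1\ell(u)^2\,du .\tag{6}$$

By Lemma 2 the first three terms are at most $CnL^{-d}$. Since $d\le k$, the last integral is at most $Cu_0^{d/k-1}\log(1/u_0)$. Also $w^2u_0^{d/k-1}=\kappa_0^2L^{-d}$. The right side of Equation 6 is therefore at most $Cn^\gamma\log n$. As $Q\ge P_{\mu_\theta}/|\Theta|$, Equation 4 proves the bound for laws on $[-h,h]$.

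For general $\mu\in\mathcal M$, let $G$ be the event that some $|t_j|$ exceeds $h$. Then $\mathbb P(G)\le2ne^{-h}=2n^{-4k-4}$. Conditionally on the complement of $G$, the $t_j$ are independent with a common law on $[-h,h]$, so the bound just proven applies. By convexity of the divergence, $G$ contributes at most

$$\frac1{2\sigma^2}\mathbb E\big[\|s-s'\|^21_G\big],$$

where $s'$ is an independent signal drawn from the uniform mixture over $\Theta$. By Lemma 2 and the Cauchy–Schwarz inequality, this is at most $Cn^{2k+1}h^2\,\mathbb P(G)^{1/2}=o(1)$.
**End of proof**

**Proof of Theorem 1(i)** We use the mismatched estimation formula [14]. Consider two priors on $\mathbb R^n$ with finite second moments. Let $m,m'$ be their posterior means at noise level $\sigma$, and let $P,P'$ be their laws of $c$ at level $\sigma_0$. Then

$$\mathrm{KL}(P\|P')=\int_{\sigma_0}^\infty\mathbb E\|m-m'\|^2\,\frac{d\sigma}{\sigma^3},\tag{7}$$

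with the expectation taken under the first prior. Take $m=m_\mu$ and $m'=\hat s_\Theta$, and apply Lemma 3.
**End of proof**

**Proof of the upper bound in Theorem 2** Extend the model to length $n+k+1$, and form $Q$ for this length with $\sigma_0=\sigma$. The additional samples are never observed. Put

$$g_i=-\sum_{l=0}^{k+1}(-1)^l\binom{k+1}{l}c_{i+l}.$$

This is a difference of order $k+1$. It equals $-\sigma z_i$, plus $(-1)^k(t_{i+k+1}-t_{i+k})$, plus a combination of $z_{i+1},\dots,z_{i+k+1}$. The last two parts are centred and independent of $c_{\le i}$. Hence, for every $\mu\in\mathcal M$,

$$F_i=c_i+\mathbb E_\mu[g_i\mid c_{\le i}].$$

Let $\bar g_i$ be $g_i$ clipped to $[-\Lambda,\Lambda]$. Since $g_i$ has uniformly exponential tails, a suitable $\Lambda=C\log n$ gives $\mathbb E_\mu(g_i-\bar g_i)^2\le1/n$. Define

$$\hat s_i=c_i+\mathbb E_Q[\bar g_i\mid c_{\le i}].$$

Let $d_i$ be the $P_\mu$-mean of the divergence between the conditional laws of $(c_{i+1},\dots,c_{i+k+1})$ given $c_{\le i}$ under $P_\mu$ and under $Q$. Pinsker's inequality gives

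$$\mathbb E(\hat s_i-F_i)^2\le4\Lambda^2d_i+2/n .$$

By the chain rule, $\sum_id_i\le(k+1)\,\mathrm{KL}(P_\mu\|Q)$. Lemma 3 completes the proof.
**End of proof**

## Appendix B

Both lower bounds use one random law with rare discontinuities. Let $\varepsilon>0$ be a small constant, fixed at the end of each proof. Until then $C$ and $\kappa$ do not depend on $\varepsilon$. Put

$$p=\varepsilon L^{-d},\qquad M=np=\varepsilon n^\gamma,\qquad\delta=n^{-\gamma},\qquad K'=\lceil n^\gamma\rceil,\qquad H=\tfrac13\log L .$$

Let $\xi_1,\dots,\xi_{K'}$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. The law $\mu$ has mass $1-p$ at zero and mass $p/K'$ at each of the points

$$H(1+b/K')+\delta\xi_b,\qquad b=1,\dots,K'.$$

It belongs to $\mathcal M$, since $pe^{2H+1}\le1$. Its atoms are at least $H\delta/3$ apart. Let $\Pi$ be the distribution of $\mu$.

Write $J=\{j:t_j\ne0\}$, and call the index $b$ of $t_j$ the *label* of $j\in J$. The set $J$ and the labels are independent of $\xi$.

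An event is called *negligible* if its probability is smaller than every inverse power of $n$. All signals here satisfy $\|s\|\le n^{k+1}$. After a reconstruction is clipped to this range, negligible events add only $o(1)$ to its error. Since $Dc=t+\sigma Dz$, and the entries of $Dz$ have bounded variance, thresholding $Dc$ at $H/2$ recovers $J$ outside a negligible event.

We use the van Trees inequality [18] in the following form. Suppose a vector $\xi$ has independent entries with the density above, and $X\xi+\sigma z$ is observed, where $X$ is a known matrix. Then every estimate $\hat\xi$ satisfies

$$\mathbb E(\hat\xi-\xi)(\hat\xi-\xi)^{\sf T}\succeq(\sigma^{-2}X^{\sf T}X+\pi^2I)^{-1}.\tag{8}$$

**Proof of Theorem 1(ii)** Call $j\in J$ *isolated* if its distance, in the maximum norm, from the boundary and from the rest of $J$ exceeds $4L$. Since $L=o(N)$, the expected number of non-isolated sites of $J$ is at most $C\varepsilon M$.

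Fix a smooth function $\varphi$ supported in $[-1,1]^d$ with $\varphi(0)=1$. For isolated $j$ put $\varphi_j(i)=\varphi((i-j)/L)$ and $\psi_j=D^{\sf T}\varphi_j$. The vectors $\psi_j$ have disjoint supports, and

$$\|\psi_j\|^2\le CL^{d-2k}=C\delta^2,\qquad\langle\psi_j,a_l\rangle=\varphi_j(l)=1_{\{l=j\}}\quad(l\in J).\tag{9}$$

*The error when $\mu$ is known.* Recover $J$. For isolated $j$, the number $\langle\psi_j,c\rangle$ equals $t_j$ plus Gaussian noise of variance at most $C\delta^2$. Rounding to the nearest atom recovers all these $t_j$ outside a negligible event. Subtract their contributions from $c$, and fit the remaining $t_l$, $l\in J$, by least squares. Outside a negligible event, the error is the projection of $\sigma z$ on the span of the remaining columns $a_l$. Hence

$$\mathbb E\|m_\mu-s\|^2\le C\varepsilon M+o(1).$$

*The error when $\mu$ is unknown.* Let $S$ be the set of isolated sites whose label occurs nowhere else. Given $j\in J$, its label is repeated with probability at most $np/K'\le\varepsilon$. Thus $\mathbb E|S|\ge(1-C\varepsilon)M$.

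Reveal $J$, all labels, and all $\xi_b$ except those belonging to $S$. This cannot increase the least attainable error. What remains is the model of Equation 8 with $X=\delta A_S$, where $A_S$ has the columns $a_j$, $j\in S$. For $x\in\mathbb R^S$, Equation 9 gives

$$\|x\|^2=\Big\langle\sum_{j\in S}x_j\psi_j,\,A_Sx\Big\rangle\le C\delta\,\|x\|\,\|A_Sx\|.$$

All eigenvalues $\lambda_i$ of $X^{\sf T}X$ are therefore at least $\kappa$. Projecting a reconstruction on the affine space of signals consistent with the revealed values does not increase its error. By Equation 8 its conditional error is at least

$$\sum_i\frac{\lambda_i}{\sigma^{-2}\lambda_i+\pi^2}\ge\kappa|S| .$$

The mean regret is consequently at least $\kappa(1-C\varepsilon)M-C\varepsilon M-o(1)$, uniformly in $\sigma\in[\sigma_0,\sigma_1]$. Fixing $\varepsilon$ small enough proves the claim.
**End of proof**

**Proof of the lower bound in Theorem 2** Here $d=1$. Call $j\in J$ *clean* if the interval $[j-L/\varepsilon,\,j+L]$ lies in $[1,n]$ and contains no other point of $J$. Since $p=\varepsilon/L$, the expected number of clean sites lies between $\kappa M$ and $M$. The windows $W_j=[j+L/2,\,j+L]$ of clean sites are disjoint. For a random vector $x$ put

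$$\|x\|_W^2=\mathbb E\sum_{j\ {\rm clean}}\ \sum_{i\in W_j}x_i^2,$$

where the expectation includes $\mu\sim\Pi$.

*The Bayes filter is accurate on the windows.* Let $F_i^J=\mathbb E_\mu[s_i\mid c_{\le i},J]$. It depends on $J$ only through $J\cap[1,i]$, and this set is recovered from $c_{\le i}$ outside a negligible event. Since $F_i$ is the best mean-square approximation of $F_i^J$ by a function of $c_{\le i}$, it follows that $\sum_i\mathbb E(F_i-F_i^J)^2=o(1)$.

Given $J$, the filter $F^J$ is optimal, so its error can be bounded by that of any explicit causal rule. On $[j-L/\varepsilon,\,j+L]$, with $j$ clean, the signal is a polynomial of degree less than $k$ plus $t_ja_j$.

Fit the polynomial by least squares to the samples in $[j-L/\varepsilon,\,j)$. By equivalence of norms on polynomials of degree less than $k$, its extrapolated values on $[j,j+L]$ have variance at most $C\varepsilon/L$. Subtract the fit, and regress the samples in $[j,j+L/2]$ on $a_j$. This estimates $t_j$ with a centred Gaussian error of variance at most $CL^{1-2k}=C\delta^2$. Rounding to the nearest atom recovers $t_j$ outside a negligible event. The expected squared error on $W_j$ is then at most $C\varepsilon$. Hence

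$$\|F-s\|_W^2\le C\varepsilon M .$$

*Without $\mu$ no causal reconstruction is accurate there.* The expected number of clean sites whose label occurs nowhere else is at least $(\kappa-\varepsilon)M$. Let $j$ be such a site, with label $b$. Reveal $J$, all labels, and all coordinates of $\xi$ except $\xi_b$. The samples up to $j+L$ form the model of Equation 8 with

$$X^{\sf T}X=\delta^2\sum_{i\le j+L}a_j(i)^2\le C .$$

For $i\in W_j$, the value $s_i$ is a known number plus $\delta a_j(i)\xi_b$. The conditional error of any causal $\hat s_i$ is therefore at least $\kappa\delta^2a_j(i)^2$. These errors sum to at least $\kappa$ over $W_j$. Hence $\|\hat s-s\|_W^2\ge\kappa M$ for small $\varepsilon$.

By the triangle inequality,

$$\int R_\sigma^{\rm causal}(\hat s,\mu)\,d\Pi(\mu)\ge\|\hat s-F\|_W^2\ge\big(\sqrt\kappa-\sqrt{C\varepsilon}\big)^2M$$

whenever $C\varepsilon<\kappa$. Fixing such an $\varepsilon$ proves the claim.
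**End of proof**
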